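# Deciding Datalog Rewritability of Conjunctive Queries over SHI Ontologies and Unrestricted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The known procedures for deciding whether a conjunctive query over a non-Horn ontology can be rewritten into datalog require transitivity to be compiled away. In general, this is impossible if the query mentions transitive roles. We show that rewritability is decidable for all $\mathcal{SHI}$ ontologies and all unions of conjunctive queries, provided that the data may use any predicate. More generally, the data can be confined to a given signature that contains the transitive superroles of its roles, and this version of the problem is 2NExpTime-complete. In the same setting, we give a terminating procedure whose output is always a sound datalog program, and is a rewriting whenever any rewriting exists.

## 1 Introduction

A datalog rewriting lets a rule engine answer a query over an ontology in time polynomial in the data. If the ontology contains disjunctions, a rewriting need not exist. One would therefore like an algorithm that finds a rewriting when there is one and reports failure otherwise.

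Cuenca Grau et al. [2013] took up this problem for the description logic $\mathcal{SHI}$. Their method closes the data under the role axioms and compiles the remaining axioms by resolution. It is limited to ground queries, and it may run forever even if a rewriting exists. Kaminski et al. [2014] found further sufficient conditions for rewritability.

Complete tests came from constraint satisfaction. Bienvenu et al. [2014] decided rewritability of atomic concept queries. They also showed that unions of conjunctive queries (UCQs) over $\mathcal{ALC}$ correspond to the logic MMSNP. Feier et al. [2019] obtained partial results on datalog rewritability for that logic, and Mottet et al. [2024] proved the problem 2NExpTime-complete.

These results do not cover UCQs that mention transitive roles, such as *part of* or *ancestor of*. Such queries are strictly more expressive than UCQs over $\mathcal{ALC}$ [Bienvenu et al., 2014], because a single match can use an arbitrarily long cycle in the data. To our knowledge, decidability of datalog rewritability was open even for $\mathcal{ALC}$ with one transitive role.

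We solve the problem for $\mathcal{SHI}$ and arbitrary UCQs in the setting of Cuenca Grau et al., where the data may use any predicate. We also allow a restricted data signature, provided that it contains the transitive superroles of its roles.

In Section 3, we translate a query into finitely many constraint templates and derive from them a sound datalog program. The program is a rewriting if the templates pass a known algebraic test.

In Section 4, we prove the converse: if the query has any rewriting, then the templates pass the test. This is the main difficulty, since an instance of a template generally does not describe any data set. We use a Ramsey construction to turn a locally consistent, unsatisfiable instance into data on which the alleged rewriting misses an answer. Together with the lower bound of Bourhis and Lutz [2016], this gives 2NExpTime-completeness when the data signature is part of the input.

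Appendices A and B contain the proofs of the lemmas.

## 2 Preliminaries

#### Structures and Datalog

Structures are relational and, except for models of ontologies, finite. We treat a structure as a set of facts, possibly with isolated elements, and write $M\to M'$ if there is a homomorphism. Treewidth refers to the graph that joins elements occurring in a common fact.

A conjunctive query (CQ) has no constants or equality and need not mention all of its free variables. The *$d$-type* of a tuple $\vec a$ in $M$ is the set of CQs $\varphi(\vec x)$ with at most $d$ atoms such that $M\models\varphi(\vec a)$, taken up to renaming of bound variables.

A *program* is a datalog program with a goal predicate and arbitrary auxiliary predicates. We use two standard facts.

**(D1)** If a program with at most $k$ variables per rule accepts $M$, then it accepts some $Z\to M$ of treewidth less than $k$ [Feder and Vardi, 1998].

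**(D2)** Programs can be composed with *definable* maps. The output elements of such a map are tuples of input elements, tagged from a finite set. The output relations are defined in datalog, possibly with the answer tuple as a parameter. The result may then be factored by a datalog-definable equivalence.

For (D2), replace variables by tuples and move the tags into predicate names. Instead of factoring, saturate all relations under the equivalence, which gives a homomorphically equivalent structure.

#### Ontologies and Rewritings

A $\mathcal{SHI}$-TBox $\mathcal T$ consists of $\mathcal{ALCI}$ concept inclusions and of *role axioms* $R\sqsubseteq S$ and $\mathsf{Tra}(R)$. A role $R$ is *transitive* if $\mathcal T$ contains $\mathsf{Tra}(R)$ or $\mathsf{Tra}(R^-)$. We write $\sqsubseteq^*$ for the reflexive and transitive role hierarchy, closed under inverses, and we read $R^-(a,b)$ as $R(b,a)$.

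Let $\mathrm{cl}(M)$ be the closure of $M$ under the role axioms. An *$R$-path* is a nonempty sequence of facts $S_1(u_0,u_1),\dots,S_n(u_{n-1},u_n)$ with all $S_i\sqsubseteq^*R$. Then:

**(C)** $S(u,v)\in\mathrm{cl}(M)$ iff $M$ contains a fact $S'(u,v)$ with $S'\sqsubseteq^*S$, or an $R$-path from $u$ to $v$ for some transitive $R\sqsubseteq^*S$.

A *query* is a triple $Q=(\mathcal T,\Sigma,q)$ consisting of a $\mathcal{SHI}$-TBox, a finite set of concept and role names, and a UCQ. A *$\Sigma$-ABox* $\mathcal A$ is a nonempty finite set of $\Sigma$-facts. The set $Q(\mathcal A)$ contains the tuples $\vec a$ of individuals of $\mathcal A$ with $\mathcal T\cup\mathcal A\models q(\vec a)$. A *rewriting* is a program $P$ with $P(\mathcal A)=Q(\mathcal A)$ for all $\Sigma$-ABoxes.

We call $Q$ *admissible* if $\Sigma$ contains every transitive role name $R$ such that $S\sqsubseteq^*R$ or $S\sqsubseteq^*R^-$ for some $S\in\Sigma$. This holds if the data may use all predicates of $\mathcal T$ and $q$. It also holds if there are no transitive roles.

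#### Constraint Satisfaction

A *template* is a structure $\mathfrak B$, and an *instance* is a structure $I$ of the same signature. A *solution* is a homomorphism $I\to\mathfrak B$. An instance $I$ is *$K$-consistent* if every instance of treewidth less than $K$ that maps to $I$ has a solution. The *canonical program* $\Pi_K(\mathfrak B)$ is computable and accepts exactly the instances that are not $K$-consistent [Feder and Vardi, 1998; Kolaitis and Vardi, 2000].

A *weak near-unanimity (WNU) pair* consists of homomorphisms $f:\mathfrak B^3\to\mathfrak B$ and $g:\mathfrak B^4\to\mathfrak B$ such that, for all $x$ and $y$,

$$f(y,x,x)=f(x,y,x)=f(x,x,y)=g(y,x,x,x)=g(x,y,x,x)=g(x,x,y,x)=g(x,x,x,y).$$

**Theorem 1** ([Barto and Kozik, 2014; Kozik et al., 2015; Barto, 2016]). *For a template $\mathfrak B$ with unary and binary relations, the following are equivalent: some program accepts exactly the instances without a solution; $\Pi_3(\mathfrak B)$ does so; $\mathfrak B$ has a WNU pair.*

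## 3 Computing Rewritings via Constraint Templates

One might close the data under the role axioms, drop transitivity, and apply the known test to what remains. This misses rewritable queries.

**Example 2.** Let $\mathcal T=\{\top\sqsubseteq C_1\sqcup C_2\sqcup C_3\}$, let $\Sigma=\{\mathit{edge}\}$, and let $q$ ask for an edge whose ends lie in the same $C_i$. This query expresses non-3-colourability, so it has no rewriting (cf. Cuenca Grau et al. [2013]).

After adding $\mathsf{Tra}(\mathit{edge})$, the query holds exactly if the data has a directed walk with three edges. Two of the four positions on such a walk must share a colour. If there is no such walk, colour each individual by the length of the longest walk ending in it.

Cycles of transitive roles cause a second difficulty.

**Example 3.** Let $\mathit{row}$ and $\mathit{col}$ be symmetric and transitive. The individuals then behave like the edges of a bipartite multigraph whose vertices are rows and columns. The atoms $\mathit{row}(x,y)$, $\mathit{col}(y,z)$, $\mathit{row}(z,w)$, $\mathit{col}(w,x)$ describe a rectangle. Rectangles occur in ABoxes of arbitrarily large girth, so the high-girth constructions used for MMSNP do not remove cyclic matches.

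Our main result is as follows.

**Theorem 4.** *From an admissible query $Q$, one can compute finitely many templates and a program $P_Q$ with the following properties.*

1. *$P_Q(\mathcal A)\subseteq Q(\mathcal A)$ for every $\Sigma$-ABox $\mathcal A$.*
2. *$Q$ has a rewriting iff $P_Q$ is a rewriting of $Q$, iff each of the templates has a WNU pair.*

*Deciding whether a given admissible query $(\mathcal T,\Sigma,q)$ has a rewriting is 2NExpTime-complete.*

The construction has three steps.

- **S1** Replace the anonymous part of a model by a finite choice at each individual.
- **S2** Collapse the cycles of each transitive role. This leaves a colouring problem on structures with one antisymmetric transitive relation.
- **S3** Express the colouring problem by a template.

### 3.1 Anonymous Individuals

We first normalise $Q$ in polynomial time. Bring the concept inclusions into the usual forms

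$$A_1\sqcap\dots\sqcap A_k\sqsubseteq B_1\sqcup\dots\sqcup B_l,\qquad A\sqsubseteq\exists R.B,\qquad \exists R.A\sqsubseteq B.$$

Rename each concept name $A\in\Sigma$ to a fresh $A'$ in $\mathcal T$ and $q$, and add $A\sqsubseteq A'$. These new axioms and those of the third form can be written as $\varphi(x)\to B(x)$. Replace each of them by $\top\sqsubseteq B\sqcup\bar B$, with $\bar B$ fresh, and add the disjunct $\exists x\,(\varphi(x)\wedge\bar B(x))$ to $q$.

The answers are unchanged. Apart from the role axioms, only *Boolean* axioms (the first form) and *existential* axioms (the second form) remain. They mention no concept name of $\Sigma$.

Let $m\ge1$ bound the number of atoms in a disjunct of $q$. A *profile* is a set of CQs $p(x)$ with at most $m$ atoms over the predicates of $Q$. To *attach* $p$ at $a$ is to add its atoms, with $a$ for $x$ and fresh elements for the other variables. If $\theta$ assigns profiles to individuals, then $\mathcal A^\theta$ is obtained from $\mathcal A$ by attaching each $p\in\theta(a)$ at $a$.

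**Lemma 5.** *One can compute in doubly exponential time a set $\Theta$ of profiles with the following property. For every $\Sigma$-ABox $\mathcal A$ and tuple $\vec a$ of its individuals, $\vec a\notin Q(\mathcal A)$ iff $\mathrm{cl}(\mathcal A^\theta)\not\models q(\vec a)$ for some $\theta$ with values in $\Theta$.*

This adapts the translation of Bienvenu et al. [2014], splitting transitive atoms as Glimm et al. [2008] do. If $\Theta$ is empty, then every tuple is an answer and Theorem 4 holds with no templates. We assume from now on that $\Theta\ne\emptyset$.

### 3.2 Collapsing Transitive Cycles

Let $q$ have $e$ answer variables. We use fresh individuals $c_1,\dots,c_e$ and fresh unary predicates $\mathit{Mark}_1,\dots,\mathit{Mark}_e$. We also use a unary predicate $U_{p,i}$ for each $0\le i\le e$ and each CQ $p$ that can occur in a profile.

Let $X$ be a structure over $\Sigma$ and these predicates. The set $X^*$ contains the $\Sigma$-facts of $X$. It also contains all facts obtained from them by replacing any occurrences of marked elements, an element of $\mathit{Mark}_i$ being replaced by $c_i$.

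Extend $X^*$ by attaching $p$ at $a$ for each fact $U_{p,0}(a)$ of $X$, and at $c_i$ for each fact $U_{p,i}(a)$ with $i\ge1$. We call $X$ *bad* if $X^*$ is nonempty, $X^*$ mentions every $c_i$, and $q(\vec c)$ holds in the closure of this extension.

Let $R_1,\dots,R_t$ be the transitive role names in $\Sigma$. We represent an individual by a tuple $\vec u=(u_0,\dots,u_t)$. Accordingly, each of the above predicates gets a *copy* of $t+1$ times its arity. The signature $\sigma$ consists of a binary predicate $E$, a $(t+1)$-ary predicate $G$, and the copies of the marks and of the predicates in $\Sigma$.

**Definition 6.** For a $\Sigma$-ABox $\mathcal A$, let $[a]_i$ be the strongly connected component of $a$ under $R_i$ in $\mathrm{cl}(\mathcal A)$, tagged by $i$. The *code* of $a$ is $(a,[a]_1,\dots,[a]_t)$. The $\sigma$-structure $\mathrm{enc}(\mathcal A,\vec a)$ is defined as follows:

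- $G$ holds of the codes;
- the $\Sigma$-facts of $\mathrm{cl}(\mathcal A)$ and the facts $\mathit{Mark}_i(a_i)$ are copied to the codes;
- $E([a]_i,[b]_i)$ holds iff $R_i(a,b)\in\mathrm{cl}(\mathcal A)$.

Conversely, let $M$ be a structure over $\sigma$ and the copies of the $U_{p,i}$. A role $S$ is *permitted* on $(\vec u,\vec v)$ if $E(u_i,v_i)$ holds whenever $S\sqsubseteq^*R_i$, and $E(v_i,u_i)$ holds whenever $S\sqsubseteq^*R_i^-$. The structure $\mathrm{dec}(M)$ is defined as follows:

- its elements are the $G$-tuples of $M$;
- a unary predicate holds where its copy holds;
- a role $S\in\Sigma$ holds on a pair if it is permitted there, and either $S$ is transitive or the copy of $S$ holds there.

A structure is *transitive* if $E$ is transitive, and *ordered* if $E$ is also antisymmetric. Loops are allowed but not required. We write $M^+$ for $M$ with $E$ closed transitively.

**Definition 7.** A *colour* is a set $\{U_{p,i}\mid 0\le i\le e,\ p\in\theta_i\}$ with $\theta_0,\dots,\theta_e\in\Theta$. A *colouring* of a $\sigma$-structure chooses a colour for each $G$-tuple and adds the corresponding facts. A coloured structure $M$ is *valid* if it is transitive and $\mathrm{dec}(M)$ is not bad. A transitive $\sigma$-structure is *colourable* if it has a valid colouring.

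Put $d=(2t+3)(m+1)(7e+3)$ and $\gamma=(2t+2)d$. Any $d$ facts mention at most $\gamma$ elements.

**Lemma 8.** *Let $Q$ be admissible.*

1. *If $\mathrm{dec}(M)$ is bad and $M\to M'$, then $\mathrm{dec}(M')$ is bad. If $M$ is transitive and $\mathrm{dec}(M)$ is bad, then $\mathrm{dec}(M_0)$ is bad for some set $M_0$ of at most $d$ facts of $M$.*
2. *The structure $\mathrm{enc}(\mathcal A,\vec a)$ is ordered. If it is not colourable, then $\vec a\in Q(\mathcal A)$. The converse holds if $\vec a$ has no repeated entries.*
3. *If $Q$ has a rewriting, then some program accepts exactly the $\sigma$-structures $M$ for which $M^+$ is not colourable.*

### 3.3 From Colourings to Datalog

We next take types of tuples as the values of a template, as in the reduction of Bodirsky and Mottet [2016]. It is essential that an instance can demand $E$ only in the direction in which a tuple is listed.

**Definition 9.** The elements of the template $\mathfrak B$ are the $d$-types of $j$-tuples in valid structures, for $0\le j\le\gamma$, each with its arity recorded. The relations are as follows.

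- Let $\alpha$ be a $\sigma$-atom over $x_1,\dots,x_j$ that is not of the form $E(x_i,x_{i'})$ with $i>i'$. The unary relation $\mathit{At}_{j,\alpha}$ contains the $j$-ary types that contain $\alpha$.
- Let $F\subseteq\{1,\dots,j\}$. The binary relation $\mathit{Face}_{j,F}$ relates each $j$-ary type to its restriction to $F$, with the variables renumbered in increasing order.

For a $\sigma$-structure $M$, the variables of the instance $\mathrm{inst}(M)$ are the tuples of at most $\gamma$ elements occurring in facts of $M$. Its constraints are all $\mathit{Face}_{j,F}(\vec a,\vec a|_F)$, and all $\mathit{At}_{j,\alpha}(\vec a)$ with $M\models\alpha(\vec a)$.

**Lemma 10.** *The template $\mathfrak B$ can be computed in doubly exponential time. An ordered $\sigma$-structure $M$ is colourable iff $\mathrm{inst}(M)$ has a solution.*

The maps $\mathrm{enc}$ and $\mathrm{inst}$ are definable. By (D2), some program returns the tuples $\vec a$ for which $\Pi_3(\mathfrak B)$ accepts $\mathrm{inst}(\mathrm{enc}(\mathcal A,\vec a))$. This program is sound by Lemmas 8 and 10. If $\mathfrak B$ has a WNU pair, then by Theorem 1 it returns every answer without repeated entries.

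Finally, for each partition $\varepsilon$ of the answer variables, let $Q_\varepsilon$ be obtained by identifying the variables in each block. We build the template $\mathfrak B^\varepsilon$ and the above program for $Q_\varepsilon$. The program $P_Q$ collects the outputs of these programs, repeating entries as prescribed by $\varepsilon$. It is always sound, and it is a rewriting if every $\mathfrak B^\varepsilon$ has a WNU pair.

## 4 Completeness

**Theorem 11.** *If an admissible query $Q$ has a rewriting, then $\mathfrak B$ has a WNU pair.*

The obvious way to read an instance as a structure is to create a tuple for each variable and to identify entries as the constraints demand. This can merge tuples that belong to different variables. It can also create cycles of $E$ and matches of $q$ that no constraint sees. We remove the cycles first and the other two obstacles afterwards.

### 4.1 Bounding the Height

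Call the numbers $1,\dots,h$ *levels*. The template $\mathfrak B_h$ has one *sort* for each set $L$ of at most $\gamma$ levels. Sort $L$ is a private copy of the $|L|$-ary types, with the free variables renamed to $x_l$ ($l\in L$) in increasing order. The relations $\mathit{At}_{L,\alpha}$, and $\mathit{Face}_{L,L'}$ for $L'\subseteq L$, are the corresponding copies of the relations of $\mathfrak B$. In particular, an instance can demand $E(x_l,x_{l'})$ only if $l\le l'$.

**Definition 12.** A *normal instance* of $\mathfrak B_h$ gives each variable $v$ a sort $L(v)$, a set $\mathrm{at}(v)$ of atoms, and a *face* $v|L'$ of sort $L'$ for each $L'\subseteq L(v)$, such that:

- $v|L(v)=v$ and $(v|L')|L''=v|L''$;
- each atom of $\mathrm{at}(v)$ that mentions only levels in $L'$ belongs to $\mathrm{at}(v|L')$;
- exactly one variable has the empty sort.

Its constraints are all $\mathit{Face}_{L(v),L'}(v,v|L')$, and $\mathit{At}_{L(v),\alpha}(v)$ for $\alpha\in\mathrm{at}(v)$.

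**Lemma 13.** *Suppose that for each $h$ there is a $K$ such that every $K$-consistent normal instance of $\mathfrak B_h$ has a solution. Then $\mathfrak B$ has a WNU pair.*

Here $K$ may grow arbitrarily with $h$. The proof resembles the treatment of ordered constraint instances by Kolmogorov et al. [2015].

### 4.2 Locally Acyclic Complexes

We now represent each variable by many tuples. Ramsey theory will supply representatives whose types agree. Barsukov et al. [2025] applied Ramsey theory to containment between related colouring problems without transitivity.

**Definition 14.** A *complex* over a normal instance $I$ has finitely many vertices, each with a level, and a family of vertex sets called *cells*. The family is closed under subsets and contains the empty set and all singletons. The vertices of a cell have distinct levels. A cell with level set $L$ is *labelled* by a variable $v$ of sort $L$, and its subset with level set $L'$ is labelled by $v|L'$.

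Homomorphisms of complexes preserve levels, cells and labels. A complex is *acyclic* if it has a tree decomposition in which each bag is a cell and each cell lies in a bag. It is *$N$-locally acyclic* if each induced subcomplex with at most $N$ vertices has a homomorphism to an acyclic complex over $I$.

A complex $Y$ is itself a normal instance: its variables are the cells, and each cell has the atoms of its label. It also determines a $\sigma$-structure $\mathrm{str}(Y)$ on its vertices. The facts are obtained by instantiating the atoms of each cell, with $x_l$ standing for the cell's vertex of level $l$.

**Lemma 15.** *For each normal instance $I$ and each $N$, there is an $N$-locally acyclic complex $Y$ over $I$ such that $I$ has a solution if $Y$ has one.*

This is a version of the partite construction of Nešetřil and Rödl [1989], iterated as by Hubička and Nešetřil [2019]. We include a proof of the form that we need.

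### 4.3 Datalog on Locally Acyclic Complexes

A derivation of a datalog program can be much larger than $N$, and it can visit the same cell many times. The next lemma shows that such derivations still find no contradiction. The order of the quantifiers matters: $K$ does not depend on $I$.

**Lemma 16.** *For all $h$ and $k$, there is a $K$ with the following property. For each $K$-consistent normal instance $I$ of $\mathfrak B_h$, there is an $N$ such that $Z^+$ is colourable whenever $Z$ has treewidth less than $k$ and $Z\to\mathrm{str}(Y)$ for an $N$-locally acyclic complex $Y$ over $I$.*

The proof covers $Z$ by boundedly many pieces of bounded tree-depth and maps each piece to an acyclic complex. These maps need not agree with one another. We unfold the complexes until they fit into one instance of bounded treewidth, and a solution of that instance colours all pieces at once.

*Proof of Theorem 11.* Take the program from Lemma 8(3), and let $k$ bound the number of variables in its rules. Fix $h$, and take $K$ from Lemma 16. Given a $K$-consistent normal instance $I$, take $N$ from Lemma 16 and $Y$ from Lemma 15.

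By (D1) and Lemma 16, the program rejects $\mathrm{str}(Y)$. Hence $\mathrm{str}(Y)^+$ has a valid colouring. Assigning to each cell its $d$-type in this colouring is a solution of $Y$, so $I$ has a solution. Now apply Lemma 13. ∎

*Proof of Theorem 4.* If $Q$ has a rewriting, then so does each $Q_\varepsilon$. By Theorem 11, each $\mathfrak B^\varepsilon$ then has a WNU pair. Together with Section 3.3, this proves Items 1 and 2.

There are exponentially many templates, each computable in doubly exponential time. A WNU pair can be guessed and checked in time polynomial in the template. This gives membership in 2NExpTime.

Bourhis and Lutz [2016] proved that datalog rewritability is 2NExpTime-hard for UCQs over $\mathcal{ALC}$-TBoxes with a given data signature. All such queries are admissible. ∎

## 5 Outlook

Our proof does not cover signatures that contain a role but hide one of its transitive superroles. In that case, individuals in one component must be joined by paths of other roles, and these paths can carry constraints of their own. Nominals and role chains are not covered either.

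We also leave open whether admissible queries have a PTime/coNP dichotomy in data complexity. The construction in Lemma 15 is far from polynomial, so it does not transfer NP-hardness. On the practical side, $P_Q$ is very large, and an implementation would have to generate only the types that it needs.

## References

- A. Barsukov, M. Pinsker, J. Rydval. Containment for guarded monotone strict NP. *ICALP*, 2025.
- L. Barto. The collapse of the bounded width hierarchy. *J. Log. Comput.*, 2016.
- L. Barto, M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *J. ACM*, 2014.
- M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: a study through disjunctive datalog, CSP, and MMSNP. *ACM TODS*, 2014.
- M. Bodirsky, A. Mottet. Reducts of finitely bounded homogeneous structures, and lifting tractability from finite-domain constraint satisfaction. *LICS*, 2016.
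- P. Bourhis, C. Lutz. Containment in monadic disjunctive datalog, MMSNP, and expressive description logics. *KR*, 2016.
- G. Cherlin, S. Shelah, N. Shi. Universal graphs with forbidden subgraphs and algebraic closure. *Adv. Appl. Math.*, 1999.
- B. Cuenca Grau, B. Motik, G. Stoilos, I. Horrocks. Computing datalog rewritings beyond Horn ontologies. *IJCAI*, 2013.
- T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.*, 1998.
- C. Feier, A. Kuusisto, C. Lutz. Rewritability in monadic disjunctive datalog, MMSNP, and expressive description logics. *LMCS*, 2019.
- B. Glimm, I. Horrocks, C. Lutz, U. Sattler. Conjunctive query answering for the description logic SHIQ. *JAIR*, 2008.
- A. W. Hales, R. I. Jewett. Regularity and positional games. *Trans. AMS*, 1963.
- J. Hubička, J. Nešetřil. All those Ramsey classes. *Adv. Math.*, 2019.
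- M. Kaminski, Y. Nenov, B. Cuenca Grau. Datalog rewritability of disjunctive datalog programs and its applications to ontology reasoning. *AAAI*, 2014.
- P. G. Kolaitis, M. Y. Vardi. Conjunctive-query containment and constraint satisfaction. *JCSS*, 2000.
- V. Kolmogorov, M. Rolínek, R. Takhanov. Effectiveness of structural restrictions for hybrid CSPs. *ISAAC*, 2015.
- M. Kozik, A. Krokhin, M. Valeriote, R. Willard. Characterizations of several Maltsev conditions. *Algebra Universalis*, 2015.
- A. Mottet, T. Nagy, M. Pinsker, M. Wrona. Collapsing the bounded width hierarchy for infinite-domain CSPs: when symmetries are enough. *SIAM J. Comput.*, 2024; arXiv:2102.07531.
- J. Nešetřil, P. Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. *Eur. J. Comb.*, 2006.
- J. Nešetřil, V. Rödl. The partite construction and Ramsey set systems. *Discrete Math.*, 1989.
- M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. *J. ACM*, 2012.
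- B. Rossman. Homomorphism preservation theorems. *J. ACM*, 2008.

## A Proofs for Section 3

We begin with a gluing lemma in the style of Cherlin et al. [1999]. It applies both to the role axioms of $\mathcal T$ and to the single axiom $\mathsf{Tra}(E)$.

**Lemma 17.** *Let $M_1$ and $M_2$ be closed structures whose common elements form a repetition-free tuple $\vec a$. Suppose that $\vec a$ has the same $n$-type in both, where $n\ge1$. Then each tuple of $M_1$ or of $M_2$ keeps its $n$-type in $M=\mathrm{cl}(M_1\cup M_2)$.*

*Proof.* The two structures have the same facts over $\vec a$. Let $R$ be transitive, and cut an $R$-path in $M_1\cup M_2$ at its visits to $\vec a$. Each piece lies in one $M_i$ and shortens to a single $R$-fact. A fact between elements of $\vec a$ lies in both structures, so it merges with an adjacent piece.

By (C), each new fact of $M$ is therefore a *crossing* fact $S(u,v)$. This means that $u$ and $v$ lie outside $\vec a$ on opposite sides, and that $R(u,a)$ and $R(a,v)$ hold for some $a\in\vec a$ and some transitive $R\sqsubseteq^*S$.

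Consider a match in $M$ of a CQ with at most $n$ atoms. Collect the matched facts that mention an element outside $M_1$, and replace each crossing fact by its half in $M_2$. These facts form a CQ with at most $n$ atoms that holds at $\vec a$ in $M_2$, and hence in $M_1$. Use the latter match to move the elements outside $M_1$ into $M_1$. The crossing facts are restored because $M_1$ is closed. We obtain a match in $M_1$ that agrees with the given one wherever that took values in $M_1$. The argument for $M_2$ is symmetric. ∎

**Proof of Lemma 5.** Let $\Theta$ be the largest set of profiles such that each $\vartheta\in\Theta$ has a finite closed structure $M_\vartheta$ with an element $a$ satisfying these conditions:

- $a$ has $m$-type $\vartheta$ and satisfies the Boolean axioms;
- for each axiom $A\sqsubseteq\exists R.B$ with $A(a)$, there is a *witness* $b$ such that $R(a,b)$ and $B(b)$ hold and the $m$-type of $b$ is in $\Theta$.

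Any closed structure with such an element can be restricted to $a$, its witnesses, and one match for each CQ in their types. This leaves exponentially many elements and preserves these types. Thus $\Theta$ can be computed in doubly exponential time by repeatedly deleting profiles that violate the conditions. The same restriction shows that $\Theta$ contains the $m$-type of each element of each model of $\mathcal T$.

Conversely, for each $\vartheta\in\Theta$, some element of a model of $\mathcal T$ has its $m$-type contained in $\vartheta$. To see this, start with $M_\vartheta$. At a witness of type $\vartheta'$, glue a fresh copy of $M_{\vartheta'}$ and close the result. Repeat so that every witness is eventually treated. Types are preserved at each step by Lemma 17, and hence in the limit. The substructure induced by the initial element and all witnesses is the required model.

Suppose now that $\vec a\notin Q(\mathcal A)$. Take a countermodel, and let $\theta(a)$ be the $m$-type of $a$ in it. Then $\mathrm{cl}(\mathcal A^\theta)$ maps to the countermodel, so it does not satisfy $q(\vec a)$.

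For the other direction, let $\theta$ be given. For each individual $a$, take a model $J_a$ of $\mathcal T$ in which the $m$-type of $a$ is contained in $\theta(a)$ and all other elements are fresh. Put $J=\mathrm{cl}(\mathcal A\cup\bigcup_aJ_a)$. This is a model of $\mathcal T\cup\mathcal A$, since the concept names of $\Sigma$ do not occur in $\mathcal T$.

By (C), a fact of $J$ that is neither in $\mathrm{cl}(\mathcal A)$ nor in some $J_a$ has the form $S(u,v)$ with $u\in J_a$, $v\in J_b$ and $a\ne b$. For some transitive $R\sqsubseteq^*S$, it follows from

$$R(u,a)\in J_a,\qquad R(a,b)\in\mathrm{cl}(\mathcal A),\qquad R(b,v)\in J_b,$$

where the first fact is omitted if $u=a$ and the last is omitted if $v=b$.

A match of $q(\vec a)$ in $J$ therefore follows from $\mathrm{cl}(\mathcal A)$ and at most $m$ facts of each $J_a$. The facts from $J_a$ form a CQ in $\theta(a)$. Hence $J\models q(\vec a)$ implies $\mathrm{cl}(\mathcal A^\theta)\models q(\vec a)$. ∎

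**Proof of Lemma 8.** *Item 1.* Decoding, forming $X^*$, attaching and closing all preserve homomorphisms. This gives the first claim.

Let $M$ be transitive, let $X=\mathrm{dec}(M)$, and let $R$ be a transitive role. If a role is permitted on a pair, then so are its superroles. Thus $R$ is permitted on each step of an $R$-path in $X$ and, by transitivity of $E$, on its endpoints. By admissibility, $R$ or $R^-$ is in $\Sigma$. Hence the path can be replaced by one fact of $X$.

Suppose that $X$ is bad, and consider an atom of the match of $q(\vec c)$. It follows from a single fact of the extension of $X^*$, or from a shortest $R$-path in that extension. Such a path has the following parts.

- It uses at most two attached CQs, since each meets the rest of the structure in at most one element. Each attachment is due to one fact of $X$.
- At most $2e$ of its steps in $X^*$ touch some $c_i$. Each is due to one $\Sigma$-fact and at most two marks.
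- The remaining steps form at most $e+1$ paths in $X$. Each has length one by the preceding paragraph.

So each atom needs at most $7e+3$ facts of $X$. Another $2e+1$ facts ensure that $X^*$ is nonempty and mentions all $c_i$. Each fact of $X$ needs at most $2t+3$ facts of $M$. The total is at most $d$.

*Items 2 and 3.* Let $M$ be a transitive $\sigma$-structure, and let $X=\mathrm{dec}(M)$. With the convention $Q(\emptyset)=\emptyset$, we claim that

$$M\text{ is colourable}\iff\vec c\notin Q(X^*).\tag{1}$$

If $X^*$ is empty or omits some $c_i$, both sides hold. Otherwise we use Lemma 5.

Given a valid colouring, assign to each element of $X$ the profile $\theta_0$ of its colour. Assign to $c_i$ the profile $\theta_i$ from the colour of one fixed element. This shows $\vec c\notin Q(X^*)$.

Conversely, take $\theta$ from Lemma 5, and colour $a$ by $\theta(a),\theta(c_1),\dots,\theta(c_e)$. An element of $X$ that does not occur in $X^*$ receives the colour of one that does. Its attachments map onto those of that element, so the colouring is valid. This proves (1).

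The map $M\mapsto\mathrm{dec}(M^+)^*$ is definable. A program can also test that its output is nonempty and mentions all $c_i$. Thus (1) and (D2) give Item 3.

In $\mathrm{enc}(\mathcal A,\vec a)$, the relation $E$ is the disjoint union of the quotients of the transitive relations $R_i$ by their strongly connected components. So this structure is ordered. Its decoding $X$ is isomorphic to the set of $\Sigma$-facts of $\mathrm{cl}(\mathcal A)$ together with the marks, and these $\Sigma$-facts have the same answers as $\mathcal A$. The map $c_i\mapsto a_i$ sends $X^*$ into these facts. If $\vec a$ has no repetitions, the map $a_i\mapsto c_i$ sends $\mathcal A$ into $X^*$. Answers are preserved by homomorphisms, so (1) gives Item 2. ∎

**Proof of Lemma 10.** There are exponentially many predicates, while their arities, $d$ and $\gamma$ are polynomial in $|Q|$. So there are exponentially many relevant CQs and doubly exponentially many types. Validity passes to induced substructures. By keeping one match per CQ, we see that each type is realised in a valid structure of exponential size. All such structures can be listed and tested in doubly exponential time.

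A valid colouring of $M$ gives a solution of $\mathrm{inst}(M)$, which maps each tuple to its type.

Conversely, take a solution and fix a linear order on $M$ that extends $E$. To colour a $G$-tuple, list its distinct entries in increasing order and read its colour from the type assigned to that list. This is indeed a colour, because the type contains the corresponding $G$-atom.

Suppose that this colouring is not valid. Take $M_0$ from Lemma 8(1), and let $\vec a$ list its elements in increasing order. The type assigned to $\vec a$ contains the $\sigma$-facts of $M_0$ by the $\mathit{At}$ constraints, since no $E$-fact goes backwards. It contains the colour facts of $M_0$ by the $\mathit{Face}$ constraints. Hence $M_0$ maps to a valid structure, which contradicts Lemma 8(1). ∎

## B Proofs for Section 4

**Proof of Lemma 13.** We first give a program for the unsatisfiable instances of $\mathfrak B_h$. Each constraint determines the sorts of its variables. If a variable receives two sorts, there is no solution, and a program can detect this.

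Otherwise, form all pairs $(v,L')$ with $L'\subseteq L(v)$. Let $(v,L'')$ be the face of $(v,L')$ of sort $L''$. Give $(v,L')$ those atoms demanded of $v$ that mention only levels in $L'$. For each constraint $\mathit{Face}_{L,L'}(v,w)$ and each $L''\subseteq L'$, identify $(v,L'')$ with $(w,L'')$.

This map is definable and does not change whether a solution exists. Its output is a disjoint union of normal instances, one for each variable of the empty sort. By assumption, $\Pi_K(\mathfrak B_h)$ accepts the output iff it has no solution. By (D2) and Theorem 1, $\mathfrak B_h$ has a WNU pair.

The pair preserves each sort $L$, since $\mathit{Face}_{L,L}$ is the identity on that sort. It thus induces, for each $L$, a pair of operations on the $|L|$-ary types. The number of possible induced pairs does not depend on $h$. For large $h$, Ramsey's theorem gives a set of $\gamma$ levels on whose subsets the induced pair depends only on $|L|$.

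These operations preserve all relations of $\mathfrak B$ and satisfy the identities. Extend them to arguments of mixed arities by one fixed value. No relation constrains such arguments, and the identities still hold. The result is a WNU pair for $\mathfrak B$. ∎

Two vertices of a complex are *adjacent* if they lie in a common cell. We use three standard properties of acyclic complexes, all immediate from tree decompositions:

- a set of pairwise adjacent vertices is a cell;
- induced subcomplexes are acyclic;
- gluing two acyclic complexes along cells with the same label gives an acyclic complex.

**Proof of Lemma 15.** A *line* over a finite alphabet $A$ is a word $\ell\in(A\cup\{*\})^n$ containing $*$. Its *points* are obtained by substituting one letter for all occurrences of $*$. By the theorem of Hales and Jewett [1963], for each $r$ there is an $n$ such that every map from $A^n$ to an $r$-element set is constant on the points of some line. We let $r$ be the size of $\mathfrak B_h$.

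*Construction.* For a normal instance $I'$, we build a complex $\mathrm{Par}(I')$ over $I'$. The initial complex has one cell labelled $v$ for each variable $v$, together with its subsets, on pairwise disjoint vertex sets. It is acyclic. We then process the variables of nonempty sort one at a time.

To process $v$, let $P$ be the current complex, let $A$ be its set of cells labelled $v$, and choose $n$ as above. A vertex of level $l\in L(v)$ *lies over $v$* if its singleton is labelled $v|\{l\}$.

For each line $\ell$, take a copy $P_\ell$ of $P$. In this copy, a vertex $u$ over $v$ is renamed to an $n$-tuple. The tuple has $u$ at the $*$-positions. At each other position $i$, it has the vertex of the cell $\ell_i$ with the same level as $u$. All other vertices of $P_\ell$ are private to $\ell$. Let $W$ be the set of all these tuples, and let the next complex $P'$ be the union of the copies.

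We claim that $P'$ is a complex and that each $P_\ell$ is an induced subcomplex. Let $b$ be a cell of $P_{\ell'}$ whose vertices also lie in $P_\ell$, where $\ell\ne\ell'$. If the lines share a $*$-position, then $b$ has the same original in $P$ for both copies. Otherwise, projecting to a $*$-position of either line shows that both originals are subsets of members of $A$. Both are then cells labelled by the same face of $v$. This proves the claim.

*Solutions.* Each word in $A^n$ determines a cell of $P'$, by combining the vertices of its letters level by level. The points of $\ell$ determine exactly the cells of $P_\ell$ labelled $v$. Hence any solution of $P'$ is constant on these cells for some $\ell$.

Given a solution of $\mathrm{Par}(I')$, apply this observation to the steps in reverse order. We obtain a copy of the initial complex on which the value of a cell depends only on its label. These values are a solution of $I'$.

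Now put $Y_0=I$ and $Y_{j+1}=\mathrm{Par}(Y_j)$. By composing labels, each $Y_j$ with $j\ge1$ is a complex over $I$. If it has a solution, so does $I$.

*Local acyclicity.* We show that $Y_j$ is $j$-locally acyclic over $I$. This is clear for $j=1$. Assume it for $j$. For each complex arising in the construction of $Y_{j+1}$, the labels of the singletons define a homomorphism $\pi$ to $Y_j$. We show by induction on the steps that all these complexes are $(j+1)$-locally acyclic.

Consider the step from $P$ to $P'$ for a cell $v$ of $Y_j$, and let $S$ be a set of at most $j+1$ vertices of $P'$. If $S\subseteq W$, then $\pi$ maps $S$ into the single cell $v$. If $S$ lies in one copy $P_\ell$, we use the hypothesis on $P$.

Otherwise, choose $\ell$ such that $S$ contains a vertex private to $\ell$. Let $S_1$ be the part of $S$ in $P_\ell$, and let $S_2$ be $S$ without the vertices private to $\ell$. Both are proper subsets of $S$. Each cell within $S$ lies in one of them, and $S_1\cap S_2\subseteq W$.

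For $i=1,2$, the subcomplex of $Y_j$ induced by $\pi(S_i)$ maps to an acyclic complex $T_i$. The set $\pi(S_1\cap S_2)$ is a subset of $v$, so it is a cell. Glue $T_1$ and $T_2$ along its two images. The subcomplex induced by $S$ maps to the resulting acyclic complex.

We can therefore take $Y=Y_{\max(N,1)}$. ∎

For Lemma 16 we need two further facts about acyclic complexes.

**Lemma 18.** *For each solution of an acyclic complex $T$, there is a valid structure containing the vertices of $T$ in which each cell has its assigned type.*

*Proof.* Each type is realised by a repetition-free tuple. Indeed, one can replace a valid $M$ by the structure on $M\times\{1,\dots,\gamma\}$ in which a fact holds iff its projection does. This preserves validity and types.

Realise the type of each bag in this way, and glue the structures one at a time along the tree decomposition. The two sides agree on the type of each overlap, and in particular on the colours there. By Lemma 17, all $d$-types are preserved, including that of the empty tuple. By Lemma 8(1), each glued structure is therefore valid. ∎

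The next lemma is a variant of Otto's [2012] bound on convex closures in acyclic hypergraphs.

**Lemma 19.** *Let $T$ be an acyclic complex, $C$ a cell, $u$ a vertex, and $\lambda\ge1$. There is a set $V\supseteq C\cup\{u\}$ of at most $\mu=\gamma((2\lambda+1)^\gamma+1)$ vertices with the following property. If two vertices of $V$ are joined by a path with at most $\lambda$ vertices whose interior avoids $V$, then they are adjacent.*

*Proof.* Let $b_0,\dots,b_n$ be the bags on the tree path from a bag containing $C$ to a bag containing $u$. The indices at which a vertex occurs form an interval. Any path in $T$ from $b_i$ to $b_{i'}$ meets $b_j\cap b_{j+1}$ for all $i\le j<i'$.

Mark the indices $0$ and $n$. A *gap* is a pair $i<i'$ of consecutive marks. It is *open* if some path with at most $\lambda$ vertices leads from $b_i$ to $b_{i'}$ and avoids $b_i\cap b_{i'}$.

In one round, choose such a path for each open gap. Mark those endpoints of the intervals of its vertices that lie within the gap. This splits the gap into at most $2\lambda+1$ gaps. For each new gap $(j,j')$, some vertex of the path lies in $b_j\cap b_{j+1}$, and its interval extends to $j'$. Hence $b_j\cap b_{j'}$ strictly contains $b_i\cap b_{i'}$.

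The intersection for an open gap has fewer than $\gamma$ elements, so no gap is open after $\gamma$ rounds. Let $V$ be the union of the marked bags. Then $|V|\le\mu$.

Suppose that nonadjacent $v,w\in V$ are joined by a path as in the statement. Their intervals are disjoint; say that the interval of $v$ comes first. Let $i$ be the last mark with $v\in b_i$, and let $i'$ be the next mark. The path meets $b_{i'}$, and it can do so only at $w$. Since $v\notin b_{i'}$ and $w\notin b_i$, the gap $(i,i')$ is open, a contradiction. ∎

Recall the definition of *tree-depth*. The empty graph has tree-depth $0$. A graph has tree-depth at most $j+1$ if deleting one vertex from each component leaves tree-depth at most $j$. Tree-depth does not increase in subgraphs. We use the following results of Nešetřil and Ossona de Mendez [2006]; for (T3) over relational signatures, see Rossman [2008].

**(T1)** Each path in a graph of tree-depth at most $D$ has fewer than $2^D$ vertices.

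**(T2)** For all $k$ and $D$, there is a $\chi$ such that each graph of treewidth less than $k$ has a partition into $\chi$ classes, any $D$ or fewer of which induce a graph of tree-depth at most $D$.

**(T3)** For each finite signature and each $D$, there is an $N$ such that every structure of tree-depth at most $D$ is homomorphically equivalent to one with at most $N$ elements.

**Proof of Lemma 16.** Put $D=\gamma+dh$. Take $\chi$ from (T2), and take $\mu$ from Lemma 19 with $\lambda=2^D$. Let

$$K=2^\chi\,(kD2^\mu+1).$$

Given $I$, consider the signature with a predicate $\mathit{Lab}_{v,\vec l}$ for each variable $v$ and each tuple $\vec l$ of at most $\gamma$ levels. A complex $T$ over $I$ defines a structure $T^\sharp$ of this signature. In it, $\mathit{Lab}_{v,\vec l}(\vec u)$ holds iff $\vec u$ has levels $\vec l$ and its entries form a cell labelled $v$. Take $N$ from (T3) for this signature and $D$.

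Let $Y$ and $f:Z\to\mathrm{str}(Y)$ be as in the statement. Give each element $z$ the level of $f(z)$.

*Step 1: shallow pieces.* Contract all $E$-edges of $Z$ whose ends have the same image under $f$. This does not increase treewidth, and valid colourings pull back along the contraction. We may thus assume that each $E$-edge is a loop or strictly increases the level. Each $E$-fact of $Z^+$ is then a fact of $Z$ or is witnessed by a path with fewer than $h$ edges.

Partition $Z$ as in (T2). For each set $J$ of at most $D$ classes, let $Z_J$ be the induced substructure. By the choice of $D$,

$$\text{any } d \text{ facts of } Z^+ \text{ lie in } (Z_J)^+ \text{ for some } J.\tag{2}$$

*Step 2: acyclic images.* Define $Z^\sharp$ on the elements of $Z$ as follows. Whenever $\vec z$ is a single element or the argument tuple of a fact, include the $\mathit{Lab}$-fact that holds of $f(\vec z)$. Then $Z^\sharp$ has the same graph as $Z$, and $f$ maps it to $Y^\sharp$. Let $Z_J^\sharp$ be its restriction to the elements of $Z_J$.

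By (T3), $Z_J^\sharp$ has a homomorphism to $Y^\sharp$ with at most $N$ vertices in its image. Since $Y$ is $N$-locally acyclic, there are an acyclic complex $T_J$ and a homomorphism $g_J:Z_J^\sharp\to T_J^\sharp$.

*Step 3: unfolding.* Fix $J$, and write $T=T_J$ and $g=g_J$. We construct an acyclic complex $T'_J$ and a map $g'_J$ from $Z_J$ to its vertices by recursion.

A *call* handles a nonempty connected set $P$ of elements of $Z_J$ that have not yet been mapped. Let $\partial P$ be the set of its neighbours in $Z_J$ outside $P$. We maintain the following invariant: $C=g(\partial P)$ is a cell of $T$, the complex built so far contains a copy of $C$, and $g'_J$ maps each $z\in\partial P$ to the copy of $g(z)$. The first calls are for the components of $Z_J$, with $C=\emptyset$.

In a call, choose $z_0\in P$ whose deletion lowers the tree-depth of $P$. Apply Lemma 19 to $C$ and $g(z_0)$ to obtain $V$. Glue a copy $V_P$ of the subcomplex induced by $V$ along the existing copy of $C$, with all other vertices fresh. Map each $z\in P$ with $g(z)\in V$ to the copy of $g(z)$. Then make a call for each component $P'$ of the rest of $P$.

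To check the invariant, note that $g(P')$ avoids $V$, while $g(\partial P')\subseteq V$. By (T1), any two elements of $\partial P'$ are joined through $P'$ by a path with fewer than $2^D$ vertices. By the choice of $V$, their images are equal or adjacent. Thus $g(\partial P')$ is a cell, and $V_P$ contains the required copy.

The complex $T'_J$ is acyclic, since it is built by gluing acyclic complexes along cells. Tree-depth decreases along the recursion, so each element belongs to at most $D$ calls.

The calls that meet the elements of a given fact are nested. If $P$ is the last of them, all these elements are mapped into $V_P$ according to $g$. Hence $g'_J$ is a homomorphism $Z_J^\sharp\to(T'_J)^\sharp$.

*Step 4: one instance of bounded treewidth.* Let $H$ be the disjoint union of the complexes $T'_J$, viewed as instances, with the following additional constraints. Suppose that a $G$-tuple $\vec z$ lies in both $Z_J$ and $Z_{J'}$. The cells formed by $g'_J(\vec z)$ and $g'_{J'}(\vec z)$ have the same label, say of sort $L$. Join them by the equality constraint $\mathit{Face}_{L,L}$. The labels define a homomorphism $H\to I$.

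Take a tree decomposition of $Z$ with bags of size at most $k$. Replace each bag $\beta$ by the set of all cells of all copies $V_P$, for all $J$ and all calls $P$ that meet $\beta$. Add the empty cell of each $T'_J$ to every bag. The new bags have at most $K$ elements.

We check that this is a tree decomposition of $H$.

- For a nonempty cell $b$, let $P$ be the first call with $b\subseteq V_P$. Then $b$ has a vertex created in that call. So every other call whose copy contains $b$ handles a subset of $P$. The bags containing $b$ are thus exactly those that arise from bags meeting $P$. They form a subtree because $P$ is connected.
- Each constraint within $T'_J$ lies in one copy $V_P$, and hence in a bag.
- An equality constraint for $\vec z$ is covered by the bag that arises from any bag containing $\vec z$.

So $H$ has treewidth less than $K$. Since $I$ is $K$-consistent, $H$ has a solution.

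*Step 5: the colouring.* Apply Lemma 18 to the restriction of this solution to each $T'_J$, obtaining a valid structure $M_J$.

The map $g'_J$ is a $\sigma$-homomorphism from $Z_J$ to $M_J$. Indeed, the $f$-image of a fact of $Z_J$ comes from an atom of some cell of $Y$. By normality, that atom also belongs to the face formed by the entries of the image. The map $g'_J$ sends the elements of the fact, with the same levels, onto a cell with the same label as this face. The type of that cell therefore contains the atom.

Colour each $G$-tuple $\vec z$ of $Z$ as $g'_J(\vec z)$ is coloured in $M_J$, for any $J$ such that $\vec z$ lies in $Z_J$. By the equality constraints, the choice of $J$ does not matter. Since $M_J$ is transitive, the coloured structure $(Z_J)^+$ maps to $M_J$.

Suppose that the resulting colouring of $Z^+$ is not valid. Lemma 8(1) gives a set $M_0$ of at most $d$ of its facts with $\mathrm{dec}(M_0)$ bad. Colour facts lie on $G$-tuples, so by (2), $M_0$ is contained in some coloured $(Z_J)^+$. Then $M_0\to M_J$, which contradicts the validity of $M_J$. Hence $Z^+$ is colourable. ∎
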